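# The Query Complexity of Risk-Averse Inference-Time Diffusion Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-averse inference-time alignment steers a frozen diffusion model toward the minimizer of a KL-regularized mean–CVaR objective. Liang and Yu recently proved an end-to-end total-variation guarantee for this problem. Their guarantee concerns a quadratically regularized surrogate and requires bounded costs and exact resampling. Its sample size grows like $\varepsilon^{-4}$ in the accuracy and exponentially in the normalized cost range $\xi$. Under weaker assumptions, we give a finite-particle sampler that also handles the unregularized nonconvex problem and costs that are unbounded above. Its leading cost is $\widetilde O(T^2\Lambda\chi^2/\varepsilon^2)$ pretrained transitions, where $T$ is the horizon, $\Lambda$ is a one-step coverage coefficient and $\chi$ is a condition number of the threshold objective. If exact tilted transitions are available, the cost is polynomial in $\xi$ with no coverage condition. We also prove that the leading cost is optimal for black-box models, up to logarithms, jointly in $T,\Lambda,\chi$ and $\varepsilon$, even when only one sample is requested.

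## 1 Introduction

Inference-time alignment reweights the denoising steps of a pretrained model so that its outputs have low cost [5]. When rare bad outputs matter, it is natural to combine the expected cost with Conditional Value-at-Risk (CVaR) [19]. The optimal law is then an exponential tilt of the pretrained law, indexed by a scalar threshold that depends on the model [1, 2]. A sampler must learn both this threshold and the associated value functions.

Liang and Yu [1] analyze both tasks. They add a quadratic penalty that makes the threshold objective strongly convex, fit linear value models to independent pretrained trajectories, and sample exactly from the tilted transitions. Substituting their Theorems 2 and 3, with the worst-case constants from the proofs, into their main result (Theorem 4) gives total-variation error $\varepsilon$ after

$$
\widetilde O\Big(\frac{T^2F\,e^{2\xi}}{\varepsilon^2}+\frac{T\chi^2e^{\xi/2}}{\varepsilon^4}\Big) \tag{1}
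$$

training transitions. Here $F$ is the number of features, and $\xi,\chi$ are defined in Section 2. The exponential factors can be very large: the synthetic experiment in [1] has $\xi=500$. The error is also measured against the penalized target, and the penalty cannot be sent to zero when the objective is nonconvex. Unbounded costs and finitely many particles are left open there. We therefore ask:

> *How many calls to a pretrained model are necessary and sufficient to sample from the risk-averse optimum itself?*

### 1.1 Our Contributions

**An end-to-end guarantee for the unregularized problem.** Theorem 3 reaches total-variation error $\varepsilon$ with

$$
\widetilde O\Big(\frac{T^2\Lambda\chi^2}{\varepsilon^2}+T^2\Lambda K^3(\chi^2+TF^2)\Big) \tag{2}
$$

ordinary transitions, where $K\le 1+\xi/2+1/(1-\beta)$ and $\beta$ is the CVaR level. It needs no penalty, no convexity, no upper bound or moment condition on the cost, and no exact resampling.

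**Polynomial dependence on the cost range.** Suppose that exact tilted transitions, which [1] uses for generation, can also be used for learning. Then $\Lambda$ in (2) is replaced by $1+\xi$. Under the hypotheses of [1], this leaves no exponential factor.

**A matching lower bound.** Theorem 4 shows that the first term of (2) is optimal up to logarithms for black-box algorithms. The bound applies to the marginal law of a single output. With a known threshold, the cost of a sample scales only as $1/\varepsilon$. Proposition 1 shows that training on independent trajectories, as in [1], can require $e^{\Omega(\xi)}$ samples even when $\Lambda=2$.

### 1.2 Related Work

**Risk-averse generation.** De Santi et al. [3] and Wang et al. [2] optimize CVaR by fine-tuning. We take the threshold reduction from [1, 2]. To our knowledge, (1) is the best previous end-to-end bound for the inference-time problem, and no query lower bound for it was known.

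**Sampling with approximate values.** For a fixed tilt, guarantees exist for rejection sampling [4], backtracking [6], sequential Monte Carlo (SMC) [7, 8] and Metropolis corrections [7, 9]. These bounds depend on the quality of a supplied value estimate. Our $\Lambda$ is a second-moment version of the action-level coverage in [8], and our particle variance calculation is the standard one [14].

**Learning values with restarts.** Foster, Mhammedi and Rohatgi [10] use restarts to replace sequence-level coverage by token-level coverage in risk-neutral alignment with linear soft $Q$-functions. Labelling a state only when an uncertainty test fails, and doing so recursively, are ideas from [11, 12, 13]. Learning an importance function during simulation is also classical [16, 17]. We adapt these ideas to relative error for exponentiated values, and we use annealed importance sampling [15] for normalizing constants.

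**Stability and smoothness.** Our threshold analysis uses the stability of minimizers under Lipschitz perturbations [20]. Our lower bound is inspired by Bernoulli factories, where the smoothness of a function governs how fast it can be simulated [18].

## 2 Background

### 2.1 The Pretrained Model

The model is a Markov chain $x_{T+1},x_T,\dots,x_0$, with $x_{T+1}$ fixed and $x_{t-1}\sim\mu_t(\cdot\mid x_t)$. Its path law is $q$ and its output law is $q_0$. In a diffusion model, $\mu_t(\cdot\mid x)$ is Gaussian with covariance $\sigma_t^2I$. We write $\nu(f)=\int f\,d\nu$ and $\mu_tf(x)=\int f(y)\,\mu_t(dy\mid x)$.

We count *draws*. A draw may start from any previously generated state, as in the SVDD sampler [5]. We consider two kinds of access.

- **Plain access:** a draw is a sample from $\mu_t(\cdot\mid x)$.
- **Tilted access:** a draw is a sample from the law proportional to $U(y)\mu_t(dy\mid x)$, for a chosen $U>0$ with $\sup U/\inf U\le 2e^{\xi/2}$.

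The notation $\widetilde O$ hides logarithms of the parameters, of the inverse failure probability and of the number of outputs. It hides no power of $\xi$.

### 2.2 The Risk-Averse Objective

Fix a cost $c$ and parameters $\alpha>0$, $\beta\in(0,1)$ and $\lambda\in(0,1]$. The goal is to minimize, over path laws $\pi$,

$$
(1-\lambda)\,\mathbb E_\pi[c(x_0)]+\lambda\,\mathrm{CVaR}_{\beta,\pi}[c(x_0)]+\alpha\,\mathrm{KL}(\pi\|q), \tag{3}
$$

where $\mathrm{CVaR}_{\beta,\pi}[c]=\min_\eta\{\eta+\mathbb E_\pi(c-\eta)^+/(1-\beta)\}$.

**Assumption 1.** There are known $l<u$ such that $c\ge l$ and $q_0(c\le u)\ge1/2$.

We call $c\le u$ the *bounded case*; it is the one treated in [1]. Define

$$
b=\frac{\lambda}{\alpha(1-\beta)},\qquad \xi=2(u-l)\Big(\frac{1-\lambda}{\alpha}+b\Big),\qquad s=e^{-\xi/2},
$$

$$
Y_\eta=e^{-(1-\lambda)(c-l)/\alpha-b(c-\eta)^+},\qquad Z_\eta=q_0(Y_\eta),\qquad p_\eta=Y_\eta\, q_0/Z_\eta .
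$$

For $\kappa\ge0$ and $\eta_c\in[l,u]$, let

$$
G_\kappa(\eta)=(1-\lambda)l+\lambda\eta-\alpha\log Z_\eta+\tfrac\kappa2(\eta-\eta_c)^2 .
$$

By the Gibbs variational principle, the minimum of (3) is $\min G_0$, and the path law $Y_\eta(x_0)q/Z_\eta$ has objective at most $G_0(\eta)$ [1, Theorem 1]. Our target is $p_{\eta^*}$, where $\eta^*$ minimizes $G_\kappa$. The choice $\kappa=0$ gives the true optimum, and $\kappa>0$ gives the surrogate of [1].

Set $\bar u=u$ in the bounded case and $\bar u=u+\alpha/\lambda$ otherwise. Let

$$
\mathcal I=[l,\bar u],\qquad K=1+\xi/2+b(\bar u-u),\qquad A(\eta)=q_0(Y_\eta\mathbf 1\{c\le\eta\}).
$$

**Lemma 1.** Under Assumption 1:

1. $Z_\eta$ and $G_\kappa$ are locally Lipschitz, and almost everywhere $Z_\eta'=b(Z_\eta-A(\eta))$ and $G_\kappa'(\eta)=\alpha b\,(A(\eta)/Z_\eta-\beta)+\kappa(\eta-\eta_c)$.
2. $G_\kappa$ attains its global minimum in $\mathcal I$.
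3. $Z_\eta\ge s/2$ for $\eta\ge l$.
4. $\mathrm{TV}(p_\eta,p_{\eta'})\le b|\eta-\eta'|$.

Appendix F contains the proof.

### 2.3 Values, Coverage and Conditioning

We work with shifted exponentiated values,

$$
H_{t,\eta}(x)=s+\mathbb E_q[Y_\eta(x_0)\mid x_t=x]\in[s,2].
$$

They satisfy $H_{t,\eta}=\mu_tH_{t-1,\eta}$, and Lemma 1 gives $H_{T+1,\eta}\le3Z_\eta$ on $\mathcal I$. The shift is used only for guidance and does not change the target.

**Assumption 2.** There are known features $\phi_t(x)\in\mathbb R^F$ with $\|\phi_t\|_2\le1$, and a known $R\ge1$, with the following property. For all $1\le t\le T$ and $\eta\in\mathcal I$, some $\theta$ with $\|\theta\|_2\le R$ satisfies $|\theta^\top\phi_t-H_{t,\eta}|\le\zeta H_{t,\eta}$.

Exceptions on $q$-null sets are harmless, since our algorithms almost surely avoid them.

For Gaussian kernels with $\sigma_1>0$, the clipped linear realizability assumed in [1] implies Assumption 2 with $\zeta=0$ and $R=O(F)$, after adding a constant feature. To see this, suppose the conditional mean of $Y_\eta\in[s,1]$ equals $s$ or $1$ somewhere. Then $Y_\eta$ is constant Lebesgue-almost everywhere, so the conditional mean is constant. In every other case the clipping to $[s,1]$ is inactive.

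Under plain access, $\Lambda$ denotes a known bound such that

$$
\mu_t(H_{t-1,\eta}^2)\le\Lambda H_{t,\eta}^2\qquad\text{for all } 1\le t\le T+1,\ \eta\in\mathcal I. \tag{4}
$$

The value $\Lambda=2e^{\xi/2}$ is always valid. However, (4) concerns a single step, and much smaller values are possible. If $\alpha\log H_{t-1,\eta}$ is $L_t$-Lipschitz, Gaussian concentration gives $\Lambda=\max_te^{2\sigma_t^2L_t^2/\alpha^2}$, regardless of the dimension and of $\xi$.

The last assumption is needed only to compare with a specific minimizer.

**Assumption 3.** For a known $\chi\ge1$, a global minimizer $\eta^*\in\mathcal I$ and all $\eta\in\mathcal I$,

$$
G_\kappa(\eta)-G_\kappa(\eta^*)\ge\frac{\alpha}{2\chi}\min\{b^2(\eta-\eta^*)^2,1\}.
$$

This permits arbitrarily many local minima. In the bounded case, the $m$-strong convexity assumed in [1] implies it with $\chi=\max\{1,\alpha b^2/m\}$.

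## 3 Particle Sampling with Values Learned on Demand

Our particle system is guided by a regression model. When it meets a state where the model is uncertain, it labels that state by running further particle systems from it. Each run is unbiased whatever guide it uses, so regression errors do not compound across time steps.

Fix $\eta\in\mathcal I$, a relative accuracy $\varepsilon_v\le1/2$ and a failure probability $\delta$. Write $H_t=H_{t,\eta}$, and let "clip" denote projection onto $[s,2]$. Define

$$
D=\min\Big\{n\in\mathbb N:\ (3/2)^n>\Big(1+\frac{16nR^2}{\varepsilon_v^2s^2}\Big)^F\Big\},\qquad \tau=\frac{\varepsilon_v}{12\sqrt D}. \tag{5}
$$

Then $D=O(F\log\frac{2FR}{\varepsilon_vs})=\widetilde O(F(1+\xi))$. Under tilted access, all particle counts below use $\Lambda=17$.

Each time $1\le t\le T$ has an initially empty list of labelled states $(x_i,v_i)$. With $\psi_i=\phi_t(x_i)/v_i$, set

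$$
\Sigma_t=\Big(\frac{\varepsilon_v}{4R}\Big)^2I+\sum_i\psi_i\psi_i^\top,\qquad g_t(x)=\phi_t(x)^\top\Sigma_t^{-1}\sum_i\psi_i,\qquad w_t(x)=\|\phi_t(x)\|_{\Sigma_t^{-1}}.
$$

A state $x$ is *certified* at time $t$ if $w_t(x)\le g_t(x)$, or if the list already has $D$ entries.

**Algorithm 1 (three mutually recursive routines).**

$\mathsf{Guide}(t,x)$:

1. If $t=0$, return $H_0(x)$. If $x$ is certified, return $\mathrm{clip}(g_t(x))$.
2. Otherwise run $\gamma=\mathsf{Particle}(t,x,\lceil32\Lambda T/\tau^2\rceil)$ a total of $2\lceil4\log(2TD/\delta)\rceil+1$ times.
3. Let $v$ be the clipped median of the numbers $\gamma(H_0)$. Append $(x,v)$ to the list at time $t$ and return $v$.

$\mathsf{Particle}(t,x,N)$: Start from $\gamma_t=\delta_x$, perform the following for $r=t,\dots,1$, and return $\gamma_0$.

1. Write $\gamma_r=\sum_ia_i\delta_{x_i}$. Set $\hat g_i=\mathsf{Guide}(r,x_i)$ if $r<t$, and $\hat g_1=1$ if $r=t$. Let $\Gamma=\sum_ia_i\hat g_i$.
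2. Repeat $N$ times: choose $i$ with probability $a_i\hat g_i/\Gamma$, call $(y,\omega)=\mathsf{Step}(r,x_i)$, and add to $\gamma_{r-1}$ an atom at $y$ of mass $\Gamma\omega/(N\hat g_i)$.

$\mathsf{Step}(t,x)$: Under plain access, draw $y\sim\mu_t(\cdot\mid x)$ and return $(y,1)$. Under tilted access:

1. If $t=1$, set $U=H_0$ and go to step 3. Otherwise set $U=\mathrm{clip}(2\max\{g_{t-1},w_{t-1}\})$.
2. Test $U$ by drawing $\lceil\log_2(4j^2/\delta)\rceil$ points from the $U$-tilt of $\mu_t(\cdot\mid x)$, where this is the $j$th test overall. If some point $y$ is uncertified, call $\mathsf{Guide}(t-1,y)$ and return to step 1.
3. Let $\ell=\lceil\log(2/s)\rceil$. Draw $y_i$ from the $U^{i/\ell}$-tilt, independently for $i=0,\dots,\ell$. Return $y=y_\ell$ and $\omega=U(y_\ell)^{-1}\prod_{i<\ell}U(y_i)^{1/\ell}$.

The recursion terminates because $\mathsf{Guide}$ calls itself only at smaller times and each list has at most $D$ entries.

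## 4 Threshold Optimization

A uniform error $\Delta$ in the objective can move its minimizer by order $\sqrt\Delta$, which causes the $\varepsilon^{-4}$ in (1). We instead estimate the derivative uniformly and minimize its integral globally.

**Algorithm 2.** The input is a closed interval $J\subseteq\mathcal I$, an accuracy $\Delta\in(0,1]$ and a failure probability $\delta$.

1. Split $J$ into $k=\lceil b|J|\rceil$ equal cells, and let $Q=\lceil54/\Delta\rceil$.
2. For each cell, start a fresh copy of Algorithm 1 at the cell's right endpoint, with $\varepsilon_v=1/2$ and failure probability $\delta/(2k)$. Run $\mathsf{Particle}(T+1,x_{T+1},\lceil32\Lambda(T+1)Q^2\rceil)$ a total of $2\lceil4\log(6kQ/\delta)\rceil+1$ times.
3. For $\eta$ in the cell, let $\widehat A(\eta)$ be the median of $\gamma(Y_\eta\mathbf 1\{c\le\eta\})$ over these runs. Let $\widehat Z(\eta)$ be the median of $\gamma(Y_{\eta'})$, where $\eta'$ is the nearest point of a uniform $(Q+1)$-point grid on the cell.
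4. Return a minimizer $\hat\eta$ over $J$ of

$$
\widehat G(\eta)=\alpha b\int_{\min J}^{\eta}\big(\widehat A/\widehat Z-\beta\big)+\tfrac\kappa2(\eta-\eta_c)^2 .
$$

Both $\widehat A$ and $\widehat Z$ are step functions. Hence $\widehat G$ is piecewise quadratic, and step 4 can be carried out exactly after sorting the sampled costs.

## 5 Theoretical Guarantees

Throughout Sections 5.1–5.3, Assumptions 1 and 2 hold with $\zeta\le\tau$. Here $\tau$ is given by (5), with $\varepsilon_v=1/2$ unless another value is specified. Bounds on the number of draws are deterministic.

**Theorems 1–3 are stated for plain access. They also hold under tilted access, with $\Lambda$ in the draw counts replaced by $1+\xi$ and without condition (4).**

### 5.1 Threshold Optimization Guarantees

**Theorem 1 (Threshold optimization without convexity).** Algorithm 2 uses $\widetilde O\big(kT^2\Lambda(\Delta^{-2}+TF^2K^2)\big)$ draws. If $J$ contains a global minimizer $\eta^*$ of $G_\kappa$, then with probability at least $1-\delta$,

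$$
G_\kappa(\hat\eta)-G_\kappa(\eta^*)\le\alpha b\,\Delta\,|\hat\eta-\eta^*|.
$$

See Appendix A for the proof. The right side shrinks as $\hat\eta$ approaches $\eta^*$. Quadratic growth therefore gives a threshold error that is linear in $\Delta$.

### 5.2 Value Estimation Guarantees

**Theorem 2 (Relative accuracy at every queried state).** With probability at least $1-\delta$, every call in any adaptive sequence of calls satisfies

$$
|\mathsf{Guide}(t,x)-H_t(x)|\le\varepsilon_vH_t(x).
$$

All these calls together use $\widetilde O\big(T^3\Lambda F^2(1+\xi)^2/\varepsilon_v^2\big)$ draws.

This also gives a finite-candidate guarantee for the SVDD sampler used in [1]. At each step, that sampler draws $M$ candidates and keeps one with probability proportional to its weight.

**Corollary 1.** Consider the bounded case with plain access. Take $\varepsilon\in(0,1)$, $\varepsilon_v=\varepsilon/(8(T+1))$ and $M\ge8\Lambda(T+1)/\varepsilon$. Then SVDD with weights $\mathsf{Guide}(t-1,\cdot)-s$ has output law within $\varepsilon+\delta$ of $p_\eta$ in total variation.

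Both results are proved in Appendix B.

### 5.3 End-to-End Sampling Guarantees

Given a threshold $\hat\eta$, start a fresh copy of Algorithm 1 at $\hat\eta$, with $\varepsilon_v=1/2$ and failure probability $\varepsilon/4$. To produce an output, compute

$$
\gamma=\mathsf{Particle}\big(T+1,x_{T+1},\lceil288\Lambda(T+1)/\varepsilon\rceil\big)
$$

and sample from $Y_{\hat\eta}\gamma/\gamma(Y_{\hat\eta})$. The lists are kept between outputs. Let $\hat p$ be the law of any given output, conditionally on $\hat\eta$.

**Theorem 3 (Main result).** Let $\kappa\ge0$ and $\varepsilon,\delta\in(0,1)$.

**(a)** With $\widetilde O\big(T^2\Lambda K^3(\varepsilon^{-2}+TF^2)\big)$ draws, one can compute $\hat\eta$ such that, with probability at least $1-\delta$,

$$
G_\kappa(\hat\eta)\le\min G_\kappa+\alpha\varepsilon\qquad\text{and}\qquad\mathrm{TV}(\hat p,p_{\hat\eta})\le\varepsilon/2 .
$$

**(b)** If Assumption 3 also holds, then with

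$$
\widetilde O\Big(\frac{T^2\Lambda\chi^2}{\varepsilon^2}+T^2\Lambda K^3(\chi^2+TF^2)\Big)
$$

draws, one can compute $\hat\eta$ such that, with probability at least $1-\delta$,

$$
\mathrm{TV}(\hat p,p_{\eta^*})\le\varepsilon .
$$

These counts include all labelling done during generation. Each output costs a further $\widetilde O(T^2\Lambda/\varepsilon)$ draws.

Appendix C gives the proof. For $\kappa=0$, part (a) samples approximately from an $\alpha\varepsilon$-optimal solution of (3), whatever the shape of $G_0$. Part (b) first locates $\eta^*$ coarsely and then works accurately on only two cells. Constant-factor values suffice throughout, so $F$ enters the leading term only through logarithms.

**Remark 1 (Small $\xi$).** The particle runs can be replaced by empirical measures of independent trajectories, shared by all cells. Under the hypotheses of [1], the threshold then costs $\widetilde O(Te^{\xi/2}\chi^2/\varepsilon^2)$ draws (Appendix C). The cheaper of the two variants therefore never has a larger training bound than (1).

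### 5.4 Lower Bounds

**Theorem 4 (Optimality of the leading term).** There are absolute constants $c_0,\varepsilon_0>0$ with the following property. Let $T\ge2$, $\Lambda\ge8$, $\chi\ge128$, $\varepsilon\le\varepsilon_0$ and $(\alpha,\beta,\lambda,\kappa)=(2,\frac12,1,0)$. There is a family of models, sharing the same features and bounded cost, that satisfies Assumptions 1–3 and (4) with

$$
F=3,\qquad R=4,\qquad\zeta=0,\qquad K=O\big(T\log\Lambda+\log(\chi/\varepsilon)\big).
$$

Suppose an algorithm makes at most $n$ plain draws and, on every member of the family, returns one point whose law is within $\varepsilon$ of $p_{\eta^*}$ in total variation. Then

$$
n\ge\frac{c_0\,T^2\Lambda\chi^2}{\varepsilon^2\log^4(1/\varepsilon)} .
$$

Under tilted access, the same bound holds without the factor $\Lambda$.

The proof, in Appendix D, builds a family whose optimal law has a kink as a function of the model parameter. The output law of an algorithm with few draws is analytic on a comparatively large disc, so it cannot follow the kink.

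Theorem 3(b), run with accuracy and failure probability $\varepsilon/2$, produces such a point. For small $\varepsilon$, the plain-access complexity is therefore

$$
\widetilde\Theta\big(T^2\Lambda\chi^2/\varepsilon^2\big).
$$

The next result shows that a sharper analysis of the training scheme in [1] could not remove the exponential dependence for general kernels.

**Proposition 1 (Independent trajectories do not suffice).** For every $T\ge3$ there are two models with bounded cost, $\xi=8T$, $F=3$, $\zeta=0$ and $\Lambda=2$ for which the following holds. Fit value functions in any way from at most $2^{T-3}$ independent trajectories, freeze them, and sample the tilted transitions exactly. On one of the models, with probability at least $3/8$, the total-variation error exceeds $0.4$. This holds for $\eta_c=l$ and every $\kappa\ge0$.

See Appendix E for the proof.

## 6 Conclusions

We have determined the leading black-box cost of risk-averse alignment up to logarithms. The upper bound covers the unregularized target, costs unbounded above and finitely many particles. Some gaps remain. We do not claim that the second term of (2) is optimal. The leading bounds for tilted access differ by a factor $1+\xi$. Finally, the hard instances use general Markov kernels, so a method that exploits Gaussian transitions might do better on that subclass.

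# Appendix

## A Proof of Theorem 1

The following lemma, proved in Appendix F, collects the properties of Algorithm 1.

**Lemma 2.** There is an idealized version of Algorithm 1 that agrees with the real one on all calls with probability at least $1-\delta$, and that has the following properties.

1. Every answer of $\mathsf{Guide}$ has relative error at most $\varepsilon_v$.
2. Let $N\ge4\Lambda t$ and $|f|\le H_0$. Conditionally on everything before the call, $\gamma=\mathsf{Particle}(t,x,N)$ satisfies

$$
\mathbb E\,\gamma(f)=\mathbb E_q[f(x_0)\mid x_t=x],\qquad\mathrm{Var}\,\gamma(f)\le\frac{8\Lambda t}{N}H_t(x)^2. \tag{6}
$$

In the real algorithm, all labelling together makes $\widetilde O(T^3\Lambda F^2(1+\xi)^2/\varepsilon_v^2)$ calls to $\mathsf{Step}$. Under tilted access these statements hold with $\Lambda=17$. In that case each call costs $\widetilde O(1+\xi)$ draws, apart from nested labelling and at most $TD$ failed tests overall.

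We also use the median trick. If each of $L$ successive estimates is inaccurate with conditional probability at most $1/4$, then Azuma's inequality shows that their median is inaccurate with probability at most $e^{-L/8}$.

The draw count in Theorem 1 follows from Lemma 2 and the particle counts in Algorithm 2. For the accuracy claim, we pass to the idealized versions, at a total cost of $\delta/2$ in probability.

**Pointwise bounds.** Fix a cell with right endpoint $\eta_+$, and let $\bar Z=H_{T+1,\eta_+}$. The cell has length at most $1/b$, so each of its points satisfies

$$
Y_\eta\le Y_{\eta_+}\le eY_\eta,\qquad\bar Z\le3Z_{\eta_+}\le9Z_\eta .
$$

Fix $f$ with $0\le f\le Y_{\eta_+}$. By (6), Chebyshev's inequality and the median trick, the median of $\gamma(f)$ is within $\bar Z/Q$ of $q_0(f)$, except with probability $\delta/(6kQ)$. We apply this to at most $3Q$ functions per cell, so all these bounds hold together except with probability $\delta/2$.

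**Uniform bounds.** First take $f=Y_{\eta'}$ for the $Q+1$ grid points. By Lemma 1, $Z_\eta$ is $b\bar Z$-Lipschitz on the cell. Hence $|\widehat Z(\eta)-Z_\eta|\le2\bar Z/Q$ throughout the cell.

Next, let $\nu$ be the image of the measure $Y_{\eta_+}q_0$ under $c$. For $\eta\le\eta_+$ we have $Y_\eta\mathbf 1\{c\le\eta\}=Y_{\eta_+}\mathbf 1\{c\le\eta\}$, so $A(\eta)=\nu((-\infty,\eta])$. For $1\le j<Q$, let $z_j$ be the $j/Q$-quantile of $\nu/\nu(\mathbb R)$. Take $f=Y_{\eta_+}\mathbf 1\{c\in E\}$, where $E$ is $(-\infty,z_j)$, $(-\infty,z_j]$ or $\mathbb R$.

Together with the empty set, these sets bracket every half-line $(-\infty,\eta]$ within $\nu$-mass $\bar Z/Q$. The median estimate is monotone in $E$. Thus $|\widehat A-A|\le2\bar Z/Q$ throughout the cell.

**Conclusion.** Since $A(\eta)\le Z_\eta$ and $Q\ge54$,

$$
\Big|\frac{\widehat A(\eta)}{\widehat Z(\eta)}-\frac{A(\eta)}{Z_\eta}\Big|\le\frac{4\bar Z/Q}{Z_\eta-2\bar Z/Q}\le\frac{36/Q}{1-18/Q}\le\Delta .
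$$

By Lemma 1, $G_\kappa-\widehat G$ is therefore $\alpha b\Delta$-Lipschitz on $J$. Combining this with $\widehat G(\hat\eta)\le\widehat G(\eta^*)$ proves the theorem. ∎

## B Proofs of Theorem 2 and Corollary 1

Theorem 2 follows from part 1 and the cost bound of Lemma 2.

For random variables $X>0$ and $X'\ge0$ with finite variances, the tangent inequality $1/X\ge2/\mathbb EX-X/(\mathbb EX)^2$ gives

$$
\mathbb E\frac{X'}{X}\ge\frac{\mathbb EX'}{\mathbb EX}-\frac{\mathrm{Cov}(X',X)}{(\mathbb EX)^2}. \tag{7}
$$

To prove the corollary, put $h_t=H_t-s$. In the bounded case $h_t\ge s$, so $H_t\le2h_t$ and $\mu_t(h_{t-1}^2)\le4\Lambda h_t^2$. The chain with transitions $h_{t-1}\mu_t/h_t$ has output law $p_\eta$.

For candidates $y_1,\dots,y_M$ and a measurable set $E$, apply (7) to $X=\sum_jh_{t-1}(y_j)$ and $X'=\sum_j(h_{t-1}\mathbf 1_E)(y_j)$. It shows that selection with exact weights is within $4\Lambda/M$ of the exact transition in total variation.

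In the idealized version, the actual weights are within a factor $1\pm2\varepsilon_v$ of $h_{t-1}$. This changes the selection law by at most $4\varepsilon_v$. Coupling the $T+1$ steps gives total error at most $(T+1)(4\varepsilon_v+4\Lambda/M)+\delta\le\varepsilon+\delta$. ∎

## C Proof of Theorem 3

**Generation.** Condition on $\hat\eta$ and consider the idealized version. For a measurable set $E$, let $X=\gamma(Y_{\hat\eta})$ and $X'=\gamma(Y_{\hat\eta}\mathbf 1_E)$. Their means are $Z_{\hat\eta}$ and $Z_{\hat\eta}p_{\hat\eta}(E)$. By (6) and $H_{T+1}\le3Z_{\hat\eta}$, both variances are at most $\varepsilon Z_{\hat\eta}^2/4$.

By (7), the output lies in $E$ with probability at least $p_{\hat\eta}(E)-\varepsilon/4$. The real and idealized versions differ with probability at most $\varepsilon/4$, so

$$
\mathrm{TV}(\hat p,p_{\hat\eta})\le\varepsilon/2. \tag{8}
$$

Each output makes $O(T^2\Lambda/\varepsilon)$ calls to $\mathsf{Step}$, apart from labelling. By Lemma 2, labelling costs $\widetilde O(T^3\Lambda F^2K^2)$ over all outputs.

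**Part (a).** Run Algorithm 2 with $J=\mathcal I$ and $\Delta=\varepsilon/K$. Both the number of cells and $b|\mathcal I|$ are at most $K$. Lemma 1 and Theorem 1 give the objective gap and the draw count.

**Part (b).** First apply part (a) with accuracy $1/(3\chi)$ and failure probability $\delta/2$, obtaining $\eta_0$. This costs $\widetilde O(T^2\Lambda K^3(\chi^2+TF^2))$. On success, Assumption 3 forces $b|\eta_0-\eta^*|<1$.

Next run Algorithm 2 afresh on $J=\mathcal I\cap[\eta_0-1/b,\eta_0+1/b]$, with $\Delta=\varepsilon/(4\chi)$ and failure probability $\delta/2$. There are at most two cells, so this costs $\widetilde O(T^2\Lambda(\chi^2/\varepsilon^2+TF^2K^2))$.

Suppose both runs succeed, and put $z=b|\hat\eta-\eta^*|\le2$. Theorem 1 and Assumption 3 give

$$
\min\{z^2,1\}\le2\chi\Delta z=\varepsilon z/2<1 .
$$

Hence $z\le\varepsilon/2$. Part 4 of Lemma 1 and (8) complete the proof. ∎

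**Justification of Remark 1.** Let $\gamma$ be the empirical output law of $N$ independent trajectories. For $|f|\le H_0$,

$$
\mathrm{Var}\,\gamma(f)\le2H_{T+1}/N\le2e^{\xi/2}H_{T+1}^2/N .
$$

This is (6) with $8\Lambda(T+1)$ replaced by $2e^{\xi/2}$, and no labels are needed. Appendix A does not use independence between cells, so the cells can share their runs. Under strong convexity, the growth bound holds without truncation at $1$. A single call with $J=\mathcal I$ and $\Delta=\varepsilon/(4\chi)$ then gives $z\le\varepsilon/2$.

## D Proof of Theorem 4

Take $l=0$ and $c(x_0)=x_0$. Then $b=1$ and $Y_\eta(x)=e^{-(x-\eta)^+}$. Set

$$
\sigma=4/\chi\le1/32,\qquad u=2\log(\chi\Lambda^T/\varepsilon).
$$

**Step 1: Terminal laws.** For $d\in[-1,1]$, define $\Psi_d(\eta)=1+d\eta/8-\sigma\eta^2$ on $[0,2]$. Extend it by $e^{\eta/2}$ for $\eta<0$ and by $\Psi_d(2)e^{-(\eta-2)/2}$ for $\eta>2$.

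In the sense of distributions, $\Psi_d/4-\Psi_d''$ is a positive measure on $[0,2]$. It consists of:

- the density $\Psi_d/4+2\sigma$ on $(0,2)$;
- an atom of mass $1/2-d/8$ at $0$;
- an atom of mass $\Psi_d(2)/2+d/8-4\sigma\ge1/16$ at $2$.

Let $\nu_d$ be this measure multiplied by $e^{x/2}$. It is affine in $d$. Since $e^{-|x|/2}$ is the Green's function of $\frac14-\partial_x^2$,

$$
\nu_d(Y_\eta)=e^{\eta/2}\Psi_d(\eta). \tag{9}
$$

Taking $\eta=2$ shows that $\nu_d$ has mass at most $5e/4<4$.

**Step 2: The chain.** For $\pi\in(0,1)$, write $\pi_\vartheta=\pi e^\vartheta/(1-\pi+\pi e^\vartheta)$. For complex $|\vartheta|\le1/4$,

$$
|\pi_\vartheta-\pi|=\frac{\pi(1-\pi)|e^\vartheta-1|}{|1+\pi(e^\vartheta-1)|}\le2\pi(1-\pi)|\vartheta|. \tag{10}
$$

Let $p=2/\Lambda$, and let $\vartheta$ be real with $|\vartheta|\le1/(4T)$. The states at times $T,\dots,1$ are $+$, $-$ and an absorbing state $\dagger$.

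- The state $x_T$ is uniform on $\{+,-\}$.
- In each of the next $T-1$ transitions, $+$ survives with probability $p_\vartheta$ and $-$ survives with probability $p$. Otherwise the state becomes $\dagger$.
- From $x_1=\pm$, the output has law $\nu_{\pm1}/4$, with the remaining mass placed at $u$. From $\dagger$, the output is $u$.

Indicator features give $F=3$, $R=4$ and $\zeta=0$.

To check (4), it suffices to show that $H_{t-1}\le\Lambda H_t(x)$ on the support of each transition from $x$. At the first step the ratio is at most $2$. At the middle steps, survival has probability at least $1/\Lambda$ and leads to the larger value. At the last step, $H_0\le2$, and $H_1(\pm)\ge1/4$ by (9). Transitions from $\dagger$ are deterministic.

Define

$$
S(\vartheta)=(p_\vartheta/p)^{T-1},\qquad d(\vartheta)=\frac{S(\vartheta)-1}{S(\vartheta)+1}.
$$

The output law is $(z/4)\nu_{d(\vartheta)}$ plus an atom at $u$, where $z\ge\Lambda^{-T}$ is the probability that $x_1\ne\dagger$.

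We record two properties of $d$. On the complex disc $|\vartheta|\le1/(4T)$, (10) gives $|S-1|\le e^{1/2}-1$. So $d$ is analytic there, with $|d|\le1/2$. For real $0\le\vartheta\le1/(4T)$, we have $\partial_\vartheta\log p_\vartheta=1-p_\vartheta\ge1/2$, and hence

$$
d(\vartheta)=\tanh\big(\tfrac12\log S(\vartheta)\big)\ge\tanh(T\vartheta/8)\ge T\vartheta/10 .
$$

For small $\varepsilon_0$, there is thus a point $\vartheta_1\le1/(4T)$ with

$$
d(\vartheta_1)=1600\sigma\varepsilon,\qquad0<\vartheta_1\le64000\,\varepsilon/(\chi T).
$$

The family consists of the models with $\vartheta\in[-1/(4T),\vartheta_1]$.

**Step 3: Growth.** By (9), $Z_\eta=(z/4)e^{\eta/2}\Phi(\eta)$, where

$$
\Phi(\eta)=\Psi_d(\eta)+\omega e^{-|\eta-u|/2},\qquad0\le\omega\le4\Lambda^Te^{-u/2}=\sigma\varepsilon .
$$

Thus $G_0=\text{const}-2\log\Phi$. On $[0,2]$ we have $\Phi''\le-\sigma$, and the derivative of the second summand lies in $[0,\omega/2]$. The maximizer $\eta^*$ of $\Phi$ on $[0,2]$ therefore satisfies

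$$
\frac{d^+}{16\sigma}\le\eta^*\le\frac{d^+}{16\sigma}+\varepsilon\le101\varepsilon\le1. \tag{11}
$$

Strong concavity gives $\Phi(\eta^*)-\Phi(\eta)\ge\sigma(\eta-\eta^*)^2/2$ on $[0,2]$. For $\eta>2$, we have $\Phi(\eta)\le\Phi(2)+\omega\le\Phi(\eta^*)-\sigma/4$. Since $1\le\Phi(\eta^*)\le2$, every $\eta\in\mathcal I$ satisfies

$$
G_0(\eta)-G_0(\eta^*)\ge\Phi(\eta^*)-\Phi(\eta)\ge\chi^{-1}\min\{(\eta-\eta^*)^2,1\}.
$$

By Lemma 1, $\eta^*$ is the global minimizer, and Assumption 3 holds.

**Step 4: The kink.** Let $B_0(\vartheta)=1/2-d(\vartheta)/8$. The target probability of the output $0$ is

$$
B(\vartheta)=p_{\eta^*}(\{0\})=B_0(\vartheta)\,e^{-\eta^*/2}/\Phi(\eta^*).
$$

If $\vartheta\le0$, then $\eta^*\le\varepsilon$ and $\Phi(\eta^*)\le1+\varepsilon$. At $\vartheta_1$, (11) gives $100\varepsilon\le\eta^*\le1$, so $B_0-B\ge\frac38(1-e^{-\eta^*/2})\ge\eta^*/8$. Consequently,

$$
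|B_0-B|\le\varepsilon\ \text{ on }[-\tfrac1{4T},0],\qquad B_0(\vartheta_1)-B(\vartheta_1)\ge12\varepsilon. \tag{12}
$$

**Step 5: The algorithm's output law is analytic.** Let $f(\vartheta)$ be the probability that the algorithm outputs $0$. By hypothesis, $|f-B|\le\varepsilon$ on the family. We may assume $n\ge1$.

Only the survival draws from state $+$ depend on $\vartheta$. Each has success probability $\pi_\vartheta$, where $\pi=p$ for a plain draw, and $\pi$ is determined by the chosen tilt for a tilted draw. Hence

$$
f(\vartheta)=\mathbb E_0[\mathbf 1\{\text{output}=0\}\,\mathcal L_\vartheta],
$$

where $\mathcal L_\vartheta$ is a product of at most $n$ factors, each of the form $\pi_\vartheta/\pi$ or $(1-\pi_\vartheta)/(1-\pi)$. These factors are analytic and uniformly bounded for complex $|\vartheta|\le1/4$. The formula therefore extends $f$ analytically to that disc.

Each factor has conditional mean $1$. By (10), its conditional mean squared modulus is

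$$
1+\frac{|\pi_\vartheta-\pi|^2}{\pi(1-\pi)}\le1+I|\vartheta|^2,
$$

with $I=8/\Lambda$ for plain access and $I=1$ for tilted access. Iterated conditioning and Cauchy–Schwarz give $|f(\vartheta)|\le e^{nI|\vartheta|^2/2}$. Thus $B_0-f$ is analytic and bounded by $3$ on the disc of radius

$$
\rho=\min\{1/(4T),\,(nI)^{-1/2}\}.
$$

**Step 6: Extrapolation.** Let $P$ be the Taylor polynomial of $B_0-f$ at $0$ of degree $k=\lceil\log_2(3/\varepsilon)\rceil$. Cauchy's estimates give $|B_0-f-P|\le3\cdot2^{-k}\le\varepsilon$ for $|\vartheta|\le\rho/2$. By (12), $|P|\le3\varepsilon$ on $[-\rho/2,0]$.

We use Chebyshev's extremal inequality: a real polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ has modulus at most $\cosh(ky)$ at the point $\cosh y$.

Suppose $\vartheta_1\le\rho/(8k^2)$. The increasing affine map from $[-\rho/2,0]$ onto $[-1,1]$ sends $\vartheta_1$ to

$$
1+4\vartheta_1/\rho\le1+1/(2k^2)\le\cosh(1/k).
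$$

Then $|P(\vartheta_1)|\le3\varepsilon\cosh1\le5\varepsilon$. This gives $|B_0(\vartheta_1)-B(\vartheta_1)|\le7\varepsilon$, contradicting (12). Therefore

$$
\rho<8k^2\vartheta_1=O\Big(\frac{\varepsilon\log^2(1/\varepsilon)}{\chi T}\Big).
$$

For small $\varepsilon_0$, the right side is less than $1/(4T)$, so $\rho=(nI)^{-1/2}$. Solving for $n$ proves both bounds. ∎

## E Proof of Proposition 1

Take $(\alpha,\beta,\lambda)=(2,\frac12,1)$, $l=0$ and $u=4T$. The chain starts alive and survives each of its first $T-1$ transitions with probability $1/2$. If it is alive at time $2$, then $x_1$ is uniform on two states. One of them leads deterministically to cost $0$ and the other to cost $u$. The two models swap these roles. Dead trajectories have cost $u$. Indicator features give $F=3$, and every nonzero transition probability is at least $1/2$, so $\Lambda=2$.

Let $z=2^{-T}$. On $[0,u]$, the function

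$$
e^{-G_0(\eta)/2}=ze^{-\eta/2}+(1-z)e^{\eta/2-u}
$$

is convex. It is at least $2^{-T}$ at $0$ and equals $e^{-2T}$ at $u$. Hence $\eta^*=0$, for $\eta_c=0$ and every $\kappa\ge0$. The target gives cost $0$ probability at least $z/(z+e^{-u})>0.9$.

With probability at least $3/4$, no training trajectory is alive at time $2$. On this event the data have the same law under both models. For fixed value functions, the guided law of $x_1$ is also the same under both models, and tilting cannot change the deterministic last step. The two probabilities of cost $0$ therefore sum to at most $1$. So on one of the models, with probability at least $3/8$, the sampler gives cost $0$ probability at most $1/2$. ∎

## F Proofs of Auxiliary Lemmas

### F.1 Proof of Lemma 1

The map $\eta\mapsto Y_\eta(x)$ is $b$-Lipschitz, with derivative $bY_\eta\mathbf 1\{c>\eta\}$ almost everywhere. Fubini's theorem and the identity $\lambda=\alpha b(1-\beta)$ give part 1.

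By part 1, $G_\kappa$ decreases on $(-\infty,l)$, and in the bounded case it increases on $(u,\infty)$. In general, let $\eta\ge u$. On $\{c\le u\}$ we have $Y_\eta=Y_u\ge e^{-(1-\lambda)(u-l)/\alpha}$. On $\{c>u\}$, $Y_\eta$ is at most this constant. Since $q_0(c\le u)\ge1/2$, it follows that $Z_\eta\le2Z_u$. Therefore

$$
G_\kappa(\eta)-G_\kappa(u)\ge\lambda(\eta-u)-\alpha\log2,
$$

which is positive for $\eta\ge u+\alpha/\lambda$. This proves part 2.

Part 3 holds because $Y_\eta\ge s$ on $\{c\le u\}$ when $\eta\ge l$.

For $\eta\le\eta'$, we have $Y_\eta\le Y_{\eta'}\le e^{b(\eta'-\eta)}Y_\eta$. Hence $p_\eta\ge e^{-b(\eta'-\eta)}p_{\eta'}$, which gives part 4. ∎

### F.2 Proof of Lemma 2

The idealized version makes two kinds of intervention.

- A label $v$ with $|v-H_t(x)|>\tau H_t(x)$ is replaced by $H_t(x)$.
- If a test passes although the certified states have probability less than $1/2$ under the $U$-tilt, then $U$ is replaced by $H_{t-1}$ in step 3 of $\mathsf{Step}$.

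The two versions agree until the first intervention. Steps 1–4 below concern the idealized version.

**Step 1: Regression.** Fix $t$ and let $\theta$ be as in Assumption 2. Recall that $\zeta\le\tau\le\varepsilon_v/12\le1/24$. The residuals $e_i=1-\theta^\top\psi_i$ satisfy $|e_i|\le2\tau/(1-\tau)\le3\tau$. With $\hat\theta=\Sigma_t^{-1}\sum_i\psi_i$,

$$
\Sigma_t(\hat\theta-\theta)=\sum_ie_i\psi_i-\Big(\frac{\varepsilon_v}{4R}\Big)^2\theta .
$$

Since $\sum_i\psi_i\psi_i^\top\preceq\Sigma_t$, we have $\|\sum_ie_i\psi_i\|_{\Sigma_t^{-1}}\le\|e\|_2$. Hence $\|\hat\theta-\theta\|_{\Sigma_t}\le3\tau\sqrt D+\varepsilon_v/4=\varepsilon_v/2$, and

$$
|g_t-\theta^\top\phi_t|\le\tfrac{\varepsilon_v}{2}\,w_t. \tag{13}
$$

If $w_t(x)\le g_t(x)$, then (13) gives

$$
\Big|\frac{g_t(x)}{H_t(x)}-1\Big|\le\frac{\tau+\varepsilon_v/2}{1-\varepsilon_v/2}\le\varepsilon_v .
$$

If instead $w_t(x)>g_t(x)$, then (13) gives $\theta^\top\phi_t(x)\le\frac54w_t(x)$. The matrix $\Sigma_t$ does not change while $x$ is being labelled. The new vector $\psi$ therefore satisfies

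$$
\|\psi\|_{\Sigma_t^{-1}}=\frac{w_t(x)}{v}\ge\frac45\cdot\frac{1-\tau}{1+\tau}\ge\frac1{\sqrt2}.
$$

So each label multiplies $\det\Sigma_t$ by at least $3/2$. On the other hand, $\|\psi_i\|_2\le1/s$, so $D$ labels multiply it by at most $(1+16DR^2/(\varepsilon_v^2s^2))^F$. By (5), the list never reaches $D$ entries. Every certified state thus has $w_t\le g_t$. Clipping cannot increase the error, so part 1 follows.

Inequality (13) also gives $H_t\le2\max\{g_t,w_t\}$. Hence the envelope $U$ in $\mathsf{Step}(t,\cdot)$ satisfies $U\ge H_{t-1}$ everywhere, and $U\le3H_{t-1}$ on certified states.

**Step 2: One transition.** We claim that, conditionally on the past, $(y,\omega)=\mathsf{Step}(t,x)$ satisfies

$$
\mathbb E[\omega f(y)]=\mu_tf(x),\qquad\mathbb E[\omega^2H_{t-1}(y)^2]\le\Lambda H_t(x)^2 \tag{14}
$$

for bounded $f$. For plain access this follows from (4).

For tilted access, condition on the final $U$ and write $z(a)=\mu_t(U^a)(x)$. Either $U=H_{t-1}$, or the certified states carry at least half of $z(1)$. In both cases $z(1)\le6H_t(x)$.

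Let $W=\prod_{i<\ell}U(y_i)^{1/\ell}$. Independence and telescoping give

$$
\mathbb EW=z(1),\qquad\mathbb EW^2=\frac{z(1)\,z(1+1/\ell)}{z(1/\ell)}\le(2/s)^{1/\ell}z(1)^2\le e\,z(1)^2 .
$$

The point $y$ is independent of $W$ and has law $U\mu_t/z(1)$. This gives the first identity in (14). It also gives

$$
\mathbb E[\omega^2H_{t-1}(y)^2]\le e\,z(1)\,\mu_t(H_{t-1}^2/U)(x)\le6e\,H_t(x)^2\le17H_t(x)^2 .
$$

**Step 3: The particle system.** Let $f_r=\mathbb E_q[f(x_0)\mid x_r=\cdot\,]$, so that $|f_r|\le H_r$. The quantity $\gamma_{r-1}(f_{r-1})$ is an average of $N$ successively generated terms $\Gamma\omega f_{r-1}(y)/\hat g_i$. By (14), each term has conditional mean $\gamma_r(f_r)$, given the guide values and all earlier terms. Its conditional second moment is at most

$$
\Lambda\,\Gamma\sum_i\frac{a_iH_r(x_i)^2}{\hat g_i}\le4\Lambda\,\gamma_r(H_r)^2 .
$$

For $r<t$, this inequality uses part 1. For $r=t$, it holds because there is a single atom.

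Thus $\gamma_r(f_r)$ is a martingale as $r$ decreases, and its increments have conditional variance at most $(4\Lambda/N)\gamma_r(H_r)^2$. Taking $f=H_0$ gives

$$
\mathbb E\,\gamma_r(H_r)^2\le(1+4\Lambda/N)^{t-r}H_t(x)^2 .
$$

Summing the increment variances for general $f$, and using $N\ge4\Lambda t$, we get

$$
\mathrm{Var}\,\gamma_0(f)\le\big((1+4\Lambda/N)^t-1\big)H_t(x)^2\le\frac{8\Lambda t}{N}H_t(x)^2 .
$$

This proves part 2.

**Step 4: Interventions are rare.** By (6) and Chebyshev's inequality, each run used for a label has relative error above $\tau$ with conditional probability at most $1/4$. By the median trick, a given list entry needs an intervention with probability at most $\delta/(2TD)$. There are at most $TD$ entries.

The $j$th test needs an intervention with probability at most $\delta/(4j^2)$. The probability of any intervention is therefore at most $\delta/2+\sum_j\delta/(4j^2)\le\delta$.

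**Step 5: Cost.** The real algorithm computes at most $TD$ labels. Excluding nested labels, each takes $O(\log(2TD/\delta))$ runs, and each run makes $O(T^2\Lambda D/\varepsilon_v^2)$ calls to $\mathsf{Step}$. Since $D=\widetilde O(F(1+\xi))$, the stated total follows.

Under tilted access, every failed test creates a label, so at most $TD$ tests fail. Apart from these, a call to $\mathsf{Step}$ uses at most one test and $\ell+1=O(1+\xi)$ further draws. ∎
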